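\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\sn}{\mathrm{s}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tD}{\tilde D}
\newcommand{\tl}{\tilde\ell}

\title[Uniform freezing asymptotics of type $B_N$]{Uniform freezing asymptotics for Bessel functions of type $B_N$ and a central limit theorem for Bessel processes with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
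We determine the Bessel functions $J^B_{(k_1,k_2)}(x,k_1y)$ of type $B_N$ up to a factor
$$1+O\bigl((1+k_2)^2/k_1\bigr).$$
The main term is an elementary function times a Bessel function of type $A_{N-1}$ with explicit algebraic arguments. The formula holds for all $x,y$ in the closed Weyl chamber and all $k_1>0$, $k_2\ge0$ for which $(1+k_2)^2/k_1$ is small, with constants depending only on $N$. For $N\ge2$ the order of the error cannot be improved in general. This sharpens a theorem of Richter and Voit on the exponential growth rate, and it proves their conjecture on the logarithmic derivatives for all $N$ and all fixed $k_2\ge0$, with rate $O(1/k_1)$. We also obtain a version for the Dunkl kernel and, for fixed $k_2$, a central limit theorem in total variation for Bessel processes with arbitrary starting point and drift.
\end{abstract}

\maketitle

\section{Introduction}

Bessel processes on Weyl chambers describe repelling particles, and their multiplicities act as inverse temperatures. Laws of large numbers and central limit theorems for large multiplicities, called freezing limits, are proved for instance in \cite{AKM, AnV, V1, VW}. Through the transition densities, such theorems are tied to the asymptotics of Bessel functions. For large drifts or distant starting points one needs the regime in which the multiplicity and the argument grow at the same speed. Richter and Voit \cite{RiV} studied this regime for the root system $B_N$. For background on Dunkl theory see \cite{RV2}.

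Let $E^B_{(k_1,k_2)}$ and $J^B_{(k_1,k_2)}$ be the Dunkl kernel and the Bessel function of type $B_N$, where $k_1$ belongs to the roots $\pm e_i$ and $k_2$ to the roots $\pm e_i\pm e_j$. Let $E^A_{k_2}$ and $J^A_{k_2}$ be those of type $A_{N-1}$ on $\R^N$. We put $C_N^B:=\{x\in\R^N:\ x_1\ge\ldots\ge x_N\ge0\}$ and
$$r(z):=\sqrt{1+z^2},\qquad S(z):=r(z)-1-\ln\frac{1+r(z)}2,\qquad \Phi(x,y):=\sum_{i=1}^NS(x_iy_i).$$
Theorem 1.2 of \cite{RiV} states that for fixed $k_2\ge0$ and locally uniformly in $x,y\in C_N^B$,
\begin{equation}\label{old1}
J^B_{(k_1,k_2)}(x,k_1y)=e^{k_1\Phi(x,y)+o(k_1)}\qquad(k_1\to\infty).
\end{equation}
For $N\le2$ or $k_2\in\{0,1/2,1,2\}$ it also states that, locally uniformly in the interior of $C_N^B$,
\begin{equation}\label{old2}
\lim_{k_1\to\infty}\frac{\partial_{x_j}J^B_{(k_1,k_2)}(x,k_1y)}{k_1\,J^B_{(k_1,k_2)}(x,k_1y)}=\frac{x_jy_j^2}{1+r(x_jy_j)}.
\end{equation}
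Richter and Voit conjecture that \eqref{old2} is true for all $N$ and $k_2\ge0$.

We here compute the factor $e^{o(k_1)}$ in \eqref{old1}, uniformly on the whole closed chamber. For $k_2>0$ its order of magnitude changes when coordinates of $x$ or $y$ coalesce. This transition is described by $J^A_{k_2}$ in the following coordinates.

\begin{definition}\label{def-ab}
For $x,y\in C_N^B$ let $r_{ij}:=r(x_iy_j)$ and $\eta_p:=\prod_{l<p}r_{l,l+1}/r_{l+1,l+1}$. Define $a=a(x,y)$ and $b=b(x,y)$ in $\R^N$ by $a_N=b_N=0$ and, for $1\le p<N$,
\begin{equation}\label{ab}
a_p-a_{p+1}=\frac{\eta_p\,r_{p,p+1}}{r_{p,p+1}+r_{p+1,p+1}}\,(x_p^2-x_{p+1}^2),\qquad
b_p-b_{p+1}=\frac{1}{\eta_p\,(r_{pp}+r_{p,p+1})}\,(y_p^2-y_{p+1}^2).
\end{equation}
Moreover, let
$$Q(x,y):=\prod_{i<j}\frac{4(a_i-a_j)(b_i-b_j)}{(x_i^2-x_j^2)(y_i^2-y_j^2)},\qquad
G(x,y):=Q(x,y)^{k_2}\,e^{k_1(\Phi(x,y)-\langle a,b\rangle)}.$$
\end{definition}

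The quotient $(a_i-a_j)/(x_i^2-x_j^2)$ is a convex combination of the first fractions in \eqref{ab} for $i\le p<j$, and these fractions agree if $x_i=x_j$. The same applies to $b$ and $y$. Thus $Q$ extends to a positive continuous function on $C_N^B\times C_N^B$. For $z\ge0$ we also put
$$\cc(z):=\sqrt{\frac{r(z)+1}{2r(z)}}=\cos\frac{\arctan z}{2},\qquad \sn(z):=\sqrt{\frac{r(z)-1}{2r(z)}}=\sin\frac{\arctan z}{2}.$$
Unless stated otherwise, the constants in $O(\cdot)$ and $\lesssim$ depend only on $N$. We can now state our main result.

\begin{theorem}\label{main}
For each $N\in\N$ there is an $\eps_N>0$ with the following property. If $k_1>0$ and $k_2\ge0$ satisfy $\eps:=(1+k_2)^2/k_1\le\eps_N$, then for all $x,y\in C_N^B$,
\begin{equation}\label{main1}
J^B_{(k_1,k_2)}(x,k_1y)=G(x,y)\,J^A_{k_2}(a,k_1b)\prod_{i=1}^N\cc(x_iy_i)\cdot\bigl(1+O(\eps)\bigr).
\end{equation}
If in addition $\Delta(x,y):=\min\{x_p^2-x_{p+1}^2:\ p<N,\ y_p>y_{p+1}\}>0$, where $\min\emptyset=\infty$, then for $j=1,\ldots,N$,
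\begin{equation}\label{main2}
\Biggl|\frac{\partial_{x_j}J^B_{(k_1,k_2)}(x,k_1y)}{k_1\,J^B_{(k_1,k_2)}(x,k_1y)}-\frac{x_jy_j^2}{1+r(x_jy_j)}\Biggr|
\lesssim\eps\,\Bigl(y_1+\frac{x_j\,r(x_1y_1)}{\Delta(x,y)}\Bigr).
\end{equation}
\end{theorem}

Eq.~\eqref{main1} contains \eqref{old1}; see \eqref{crude} below. Eq.~\eqref{main2} proves the conjecture \eqref{old2} with a rate, and it allows $y$ to lie on the walls. We do not treat multiplicities $k_2$ of larger order than $\sqrt{k_1}$; Example \ref{sharp} shows that \eqref{main1} ceases to be a uniform asymptotic equivalence at this threshold.

Both statements follow by averaging from a formula for the Dunkl kernel, whose error term is measured against the mean over the Weyl group orbit. For $\sigma\in S_N$ and $\xi\in\{\pm1\}^N$ we write $y_\sigma:=(y_{\sigma(i)})_i$ and $\xi y_\sigma:=(\xi_iy_{\sigma(i)})_i$.

\begin{theorem}\label{dunkl}
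If $\eps\le\eps_N$, then for all $x,y\in C_N^B$, $\sigma\in S_N$, and $\xi\in\{\pm1\}^N$,
$$E^B_{(k_1,k_2)}(x,k_1\xi y_\sigma)=G(x,y)\Bigl(E^A_{k_2}(a,k_1b_\sigma)\prod_{i=1}^N\bigl(\cc(x_iy_{\sigma(i)})+\xi_i\,\sn(x_iy_{\sigma(i)})\bigr)+O(\eps)\,J^A_{k_2}(a,k_1b)\Bigr).$$
\end{theorem}

If no coordinates coalesce, then $a$ and $b$ drop out of \eqref{main1}:

\begin{corollary}\label{interior}
Let $\eps\le\eps_N$ and $x,y\in C_N^B$ with $d:=\min_{p<N}(x_p^2-x_{p+1}^2)(y_p^2-y_{p+1}^2)/r_{pp}>0$. Then
$$J^B_{(k_1,k_2)}(x,k_1y)=\frac{e^{k_1\Phi(x,y)+O(\eps+\eps/d)}}{N!}\prod_{i=1}^N\frac{\Gamma(1+ik_2)\,\cc(x_iy_i)}{\Gamma(1+k_2)}\prod_{i<j}\Bigl(\frac{4}{k_1(x_i^2-x_j^2)(y_i^2-y_j^2)}\Bigr)^{k_2}.$$
\end{corollary}

Several special and limiting cases of \eqref{main1} are known. For $N=1$ it is the leading term of Debye's uniform expansion of the modified Bessel function; see \cite[Ch.~10]{O}. The passage from type $B$ to type $A$ as $k_1\to\infty$ is due to R\"osler and Voit \cite{RV1}, on the scale which corresponds here to $x_iy_j=O(k_1^{-1/2})$; see also \cite{AKM}. For $k_2=1/2$ and $x=(1,\ldots,1)$ one has a Bessel function of one matrix argument, for which Butler and Wood \cite{BW} gave a Laplace approximation. For fixed multiplicities, the asymptotics along regular rays are due to R\"osler and de Jeu \cite{RdJ}, and upper bounds which are uniform in one variable to Langen \cite{L}.

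Instead of the integral representations and Jack polynomials of \cite{RiV}, we use the first order system satisfied by the values of a Dunkl kernel on a Weyl group orbit. This system goes back to de Jeu \cite{dJ} and is also the basis of \cite{RdJ, L}. As in the classical adiabatic method, we diagonalize its part of order $k_1$. Of the $2^NN!$ modes, all but $N!$ are strongly damped. The main point is that a small modification of the type $A$ kernel in the coordinates \eqref{ab} solves the remaining system up to an error which is integrable along the entire ray. Sections 2 and 3 contain the estimates for this, and Section 4 concludes with a maximum principle.

We next turn to the Bessel processes $(X^{B,w}_{t,k,x})_{t\ge0}$ on $C_N^B$ with multiplicity $k=(k_1,k_2)$, drift $w$, and starting point $x$. By \cite[Definition 1.1]{RiV}, $X^{B,w}_{t,k,x}$ has a density on $C_N^B$ which is proportional to
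\begin{equation}\label{density}
e^{-\|y\|^2/(2t)}\,J^B_k(y,x/t)\,J^B_k(y,w)\prod_{i}y_i^{2k_1}\prod_{i<j}(y_i^2-y_j^2)^{2k_2}.
\end{equation}
Theorem 1.3 of \cite{RiV} shows that $X^{B,k_1w}_{t/k_1,k,x}$ tends in probability to the point $y^*$ below. In Section 5 we determine the fluctuations:

\begin{theorem}\label{clt}
Fix $k_2\ge0$, $t>0$, and $x,w\in C_N^B$, and put
$$A_i:=r(x_iw_i)+\frac{x_i^2}{t},\quad B_i:=r(x_iw_i)+w_i^2t,\quad y_i^*:=\sqrt{t(A_i+B_i)},\quad \varsigma_i^2:=\frac{tA_iB_i}{1+A_iB_i}.$$
For $k_1\to\infty$, the law of $\sqrt{k_1}\,(X^{B,k_1w}_{t/k_1,k,x}-y^*)$ converges in total variation to the probability measure on $\R^N$ with density proportional to
\begin{equation}\label{limit-density}
\exp\Bigl(-\sum_{i=1}^N\frac{u_i^2}{2\varsigma_i^2}\Bigr)\prod_{i<j:\ y_i^*=y_j^*}(u_i-u_j)^{2k_2}\,1_{\{u_i>u_j\}}.
\end{equation}
\end{theorem}

The limit thus consists of independent $\beta$-Hermite ensembles with $\beta=2k_2$, one for each group of particles with the same starting point and the same drift. For related results without drift see \cite{AnV, V1, VW}, and for a central limit theorem with drift and fixed multiplicities see \cite{V2}. In Section 6 we extend the limits for one-dimensional Dunkl kernels in \cite[Proposition 6.1]{RiV} to all $N$ for $k_2>0$.

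The following example shows that the error in \eqref{main1} has the correct order.

\begin{example}\label{sharp}
For $x=(1,\ldots,1)$ we have $a=0$ and $b_i=r(y_i)-r(y_N)$, and \eqref{main1} becomes
$$J^B_{(k_1,k_2)}(x,k_1y)=\prod_{i=1}^Ne^{k_1S(y_i)}\cc(y_i)\prod_{i<j}\Bigl(\frac2{r(y_i)+r(y_j)}\Bigr)^{k_2}\cdot\bigl(1+O(\eps)\bigr).$$
Let $y=(z,0,\ldots,0)$ and $q:=(N-1)k_2$. By the Jack series \cite[Proposition 4.5]{R2}, the left-hand side is the classical function ${}_0F_1(k_1+q+\frac12;k_1^2z^2/4)$. Since ${}_0F_1(c;u^2/4)\sim\Gamma(c)(u/2)^{1-c}e^u/\sqrt{2\pi u}$ for $u\to\infty$, its quotient by the main term tends for $z\to\infty$ to
$$\frac{\Gamma(k_1+q+\frac12)\,e^{k_1}}{\sqrt{2\pi}\,k_1^{k_1+q}}=\exp\Bigl(\frac{q^2-1/12}{2k_1}+O\Bigl(\frac{(1+q)^3}{k_1^2}\Bigr)\Bigr)\qquad(k_1\ge 1+q).$$
Hence, for $N\ge2$ and small $\eps$, the order $\eps$ is attained for $k_2=0$ and for all $k_2\ge1$.
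\end{example}

\section{Some estimates for Dunkl kernels of type $A$}

In this section we compare the values of $E^A_{k_2}$ on an $S_N$-orbit, with constants independent of $k_2$. We begin with some standard facts; see \cite[Section 1]{RdJ}. For a root system with positive roots $R_+$, reflection group $W$, and multiplicity $k\ge0$, the Dunkl kernel $E_k$ is analytic and symmetric. It satisfies $E_k(0,y)=1$, $E_k(cx,y)=E_k(x,cy)$, and $E_k(gx,gy)=E_k(x,y)$ for $g\in W$. Moreover, $T_vE_k(\cdot,y)=\langle v,y\rangle E_k(\cdot,y)$ for the Dunkl operators
$$T_vf(x)=\partial_vf(x)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,v\rangle\frac{f(x)-f(s_\alpha x)}{\langle\alpha,x\rangle}.$$
The Bessel function $J_k(x,y)$ is the mean of $E_k(x,gy)$ over $g\in W$. By \cite{R1}, there is a probability measure $P_y$ on the convex hull of $Wy$ with
\begin{equation}\label{positive}
E_k(x,y)=\int e^{\langle x,u\rangle}\,dP_y(u).
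\end{equation}
If $x,y$ are $C^1$-functions of $t$ which avoid the reflecting hyperplanes, then the eigenvalue equations in both variables give
\begin{equation}\label{system}
\frac{dE_k(x,y)}{dt}=\frac{d\langle x,y\rangle}{dt}E_k(x,y)+\sum_{\alpha\in R_+}k(\alpha)\frac{d\ln|\langle\alpha,x\rangle\langle\alpha,y\rangle|}{dt}\bigl(E_k(x,s_\alpha y)-E_k(x,y)\bigr).
\end{equation}

From now on a dot denotes $d/dt$, and
$$\theta:=1+k_2,\qquad\nu:=k_1/\theta,\qquad\gamma:=N(N-1)/2.$$
We assume $\eps\le1$, so that $1/\nu\le\theta/\nu=\eps\le1$. We call $\sigma,\tau\in S_N$ neighbors, $\sigma\sim\tau$, if $\tau=\sigma\circ(i\,j)$ for a transposition $(i\,j)$. Each permutation has $\gamma$ neighbors.

The following damping estimate will be used three times.

\begin{lemma}\label{damping}
Let $L\ge1$, and let $m>0$, $d\ge0$, and $f$ be $C^1$-functions on $]-\infty,T]$ with
$$\dot m\ge-L\theta m,\qquad\dot d\le Ld,\qquad|f|\le Lm,\qquad|\dot f+\theta df|\le L\theta m.$$
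Then $|f|\le C_L\,m/(1+d)$, where $C_L$ depends only on $L$.
\end{lemma}

\begin{proof}
On $[t-1/\theta,t]$ we have $m\le e^Lm(t)$ and $d\ge d_0:=e^{-L}d(t)$. Variation of constants on this interval gives $|f(t)|\le Le^Lm(t)\bigl(e^{-d_0}+\int_0^1e^{-d_0u}\,du\bigr)$.
\end{proof}

\begin{lemma}\label{typeA}
Let $a,b\in\R^N$ be any vectors with nonincreasing coordinates. For $\sigma\in S_N$ put $e_\sigma:=e^{-\langle a,b\rangle}E^A_{k_2}(a,b_\sigma)$ and $d_\sigma:=\langle a,b-b_\sigma\rangle/\theta\ge0$. Then
\begin{equation}\label{A1}
\frac{e^{-d_\sigma}}{(1+d_\sigma)^{\gamma}}\lesssim\frac{e_\sigma}{e_\id}\lesssim\frac1{1+d_\sigma}.
\end{equation}
Moreover, $e_\sigma\le1$ and $e_\id\ge e^{-2}(1+\|a\|\|b\|)^{-\gamma k_2}$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$ and, by continuity, that $a,b$ are regular. Replace $a$ by $e^ta$. Then $\dot d_\sigma=d_\sigma$, $e_\sigma(-\infty)=1$, and by \eqref{system},
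\begin{equation}\label{Aray}
\dot e_\sigma=-\theta d_\sigma e_\sigma+k_2\sum_{\tau\sim\sigma}(e_\tau-e_\sigma).
\end{equation}
The weights $\pi_\sigma:=e_\sigma/\sum_\tau e_\tau$ thus satisfy
$$\dot\pi_\sigma=\theta(\bar d-d_\sigma)\pi_\sigma+k_2\sum_{\tau\sim\sigma}(\pi_\tau-\pi_\sigma),\qquad\bar d:=\sum_\tau\pi_\tau d_\tau\ge0.$$
We shall use that an inequality $\dot P\ge k_2(A-BP)$ on $]-\infty,0]$ with constants $A,B>0$ implies $P\ge\min(P(-\infty),A/B)$ there. Indeed, $P$ does not decrease while $P<A/B$.

By removing a descent, we find for each $\sigma\ne\id$ a neighbor $\sigma'$ with one inversion less and with $d_{\sigma'}\le d_\sigma$. List $S_N$ as $\sigma_1=\id,\ldots,\sigma_{N!}$ by increasing $d_\sigma$, and break ties by the number of inversions. This order does not depend on $t$. Put $P_j:=\sum_{i\le j}\pi_{\sigma_i}$. We have $\sum_{i\le j}(\bar d-d_{\sigma_i})\pi_{\sigma_i}\ge0$, and $\sigma_{j+1}$ has a neighbor among $\sigma_1,\ldots,\sigma_j$. Hence
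$$\dot P_j\ge k_2\bigl(P_{j+1}-(\gamma+1)P_j\bigr).$$
As $P_{N!}=1$, downward induction gives $\pi_\id=P_1\gtrsim1$. The upper bound in \eqref{A1} now follows from \eqref{Aray} and Lemma \ref{damping} with $m=e_\id$ and $f=e_\sigma$.

For the lower bound put $p_\sigma:=e^{d_\sigma}\pi_\sigma$. As $\theta-1=k_2$, we have for $\sigma\neq\id$ and $t\le0$
$$\dot p_\sigma\ge k_2\bigl(p_{\sigma'}-(\gamma+d_\sigma(0))p_\sigma\bigr).$$
By induction, $p_\sigma\gtrsim(1+d_\sigma(0))^{-l}$ on $]-\infty,0]$ if $\sigma$ has $l\le\gamma$ inversions. This proves \eqref{A1}.

Finally, \eqref{positive} gives $e_\sigma\le1$, and it gives $e_\id(t)\ge e^{-2}$ for $e^{-t}=1+\|a\|\|b\|$. As $\dot e_\id\ge-\gamma k_2e_\id$, the last claim follows.
\end{proof}

\section{A comparison of the coefficients of types $A$ and $B$}

In this section we derive the elementary estimates which link the systems \eqref{system} of types $A$ and $B$. We fix $x,y$ in the interior of $C_N^B$ and follow the ray $(e^tx,y)$, $t\in\R$. The quantities $r_{ij},\eta_p,a,b,Q,\Phi$ are evaluated on this ray, and $z_{ij}:=e^tx_iy_j$.

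Put $X_i:=x_i^2$ and $Y_i:=y_i^2$, and consider the cells $K_{pq}:=[X_{p+1},X_p]\times[Y_{q+1},Y_q]$ for $1\le p,q<N$. They do not depend on $t$. For $(X,Y)$ in their union let
$$z:=e^t\sqrt{XY},\qquad r:=r(z),\qquad\mu:=\frac{e^{2t}}{4r},\qquad\lambda:=\frac{\dot\mu}{\mu}=2-\frac{z^2}{r^2}\in[1,2].$$
Integrals over cells refer to $dX\,dY$. Using $zS'(z)=r-1$, one computes
\begin{equation}\label{mixed}
\partial_X\partial_YS(z)=\mu,\qquad\partial_X\partial_Y\ln r=2r^{-3}\mu,\qquad\partial_X\partial_Y\ln\cc(z)=(\tfrac12r^{-2}-r^{-3})\mu.
\end{equation}

For $\sigma\in S_N$ let $n_\sigma\ge0$ be the function which, inside $K_{pq}$, has the value
\begin{equation}\label{n}
\min(p,q)-\#\{i\le p:\sigma(i)\le q\}=\begin{cases}\#\{i\le p:\ \sigma(i)>q\}&\text{if }p\le q,\\ \#\{i>p:\ \sigma(i)\le q\}&\text{if }p\ge q.\end{cases}
\end{equation}
Let $\Omega_\sigma$ be the union of the cells with $n_\sigma\ge1$. If $\varphi$ has a continuous mixed derivative, then $\varphi(X_i,Y_j)$ differs from $\sum_{p\ge i,\,q\ge j}\int_{K_{pq}}\partial_X\partial_Y\varphi$ by a function of $i$ plus a function of $j$. Therefore
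\begin{equation}\label{abel}
\sum_{i=1}^N\bigl(\varphi(X_i,Y_i)-\varphi(X_i,Y_{\sigma(i)})\bigr)=\int n_\sigma\,\partial_X\partial_Y\varphi.
\end{equation}
For neighbors $\sigma$ and $\tau=\sigma\circ(i\,j)$ let $K=K(\sigma,\tau)$ be the rectangle with the corners $\{X_i,X_j\}\times\{Y_{\sigma(i)},Y_{\sigma(j)}\}$. By \eqref{n},
\begin{equation}\label{inversion}
n_\sigma=n_\tau+1_K\qquad\text{if $\{i,j\}$ is an inversion of $\sigma$.}
\end{equation}

Definition \ref{def-ab} comes from approximating $\mu$ by the product $\tilde\mu:=\mathsf a(X)\mathsf b(Y)$, where
$$\mathsf a(X):=\frac{e^{2t}\eta_p\,r_{p,p+1}}{2\,r(e^t\sqrt{XY_{p+1}})}\ \text{ on }[X_{p+1},X_p],\qquad
\mathsf b(Y):=\frac1{2\eta_p\,r(e^t\sqrt{X_pY})}\ \text{ on }[Y_{p+1},Y_p].$$
These functions are continuous by the choice of $\eta_p$, and their integrals over the indicated intervals are $a_p-a_{p+1}$ and $b_p-b_{p+1}$. Furthermore, $\tilde\mu=\mu$ on the staircase $\Gamma$ formed by the lower and the right sides of the cells $K_{pp}$. We put $\rho:=\ln(\mu/\tilde\mu)$ and $\tilde\lambda:=\dot{\tilde\mu}/\tilde\mu=\lambda-\dot\rho$.

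\begin{lemma}\label{rho}
We have $1\le\tilde\lambda\le2$, $|\dot{\tilde\lambda}|\lesssim1$, and $Q\le1$. For each point of $\Omega_\sigma$ there is a set $Z\subset\Omega_\sigma$, independent of $t$, such that at this point
\begin{equation}\label{rho-int}
\rho=\int_Z2r^{-3}\mu,\qquad\dot\rho=\int_Z\Bigl(2-\frac{4z^2}{r^2}\Bigr)\,2r^{-3}\mu.
\end{equation}
\end{lemma}

\begin{proof}
As $\dot r/r=1-r^{-2}$ increases with $z$, the continuous functions $\dot{\mathsf a}/\mathsf a$ and $\dot{\mathsf b}/\mathsf b$ decrease in $X$ and $Y$. Their sum $\tilde\lambda$ thus lies between its values at $(X_1,Y_1)$ and $(X_N,Y_N)$. Both points belong to $\Gamma$, where $\tilde\lambda=\lambda$. Up to a constant, $\ln\tilde\mu-2t$ is a sum of $O(1)$ terms $\pm\ln r(e^tz_0)$, each with second derivative bounded by $1$. This gives $|\dot{\tilde\lambda}|\lesssim1$.

The function $\rho$ vanishes on $\Gamma$, and $\rho+\ln r$ is a function of $X$ plus a function of $Y$. Let $(X,Y)\in K_{pq}\subset\Omega_\sigma$. If $p<q$, the upper side of $Z':=[X_{p+1},X]\times[Y,Y_{p+1}]$ lies in $\Gamma$, and \eqref{mixed} gives
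$$\rho(X,Y)=\rho(X_{p+1},Y)+\int_{Z'}2r^{-3}\mu.$$
If $p\ge q$, the lower side of $Z':=[X,X_p]\times[Y_{p+1},Y]$ lies in $\Gamma$, and the same formula holds with $\rho(X_p,Y)$ on the right. We iterate until we reach $(X_q,Y)\in\Gamma$. The rectangles used have disjoint interiors. They are covered by the cells $K_{p'q'}$ with $p\le p'\le q'\le q$ in the first case, and with $q\le q'\le p'\le p$ in the second. These cells belong to $\Omega_\sigma$ by \eqref{n}. This proves the formula for $\rho$, and differentiation gives that for $\dot\rho$.

For the order reversing permutation, $\Omega_\sigma$ contains all cells. Hence $\tilde\mu\le\mu\le e^{2t}/4$ everywhere, which implies $Q\le1$.
\end{proof}

For the weights $n=n_\sigma$ with $\sigma\ne\id$, and $n=1_K$, we now define
$$D:=\int n\mu,\qquad\tD:=\int n\tilde\mu,\qquad h:=\tD/D,\qquad\ell:=\dot D/D,\qquad\tl:=\dot{\tD}/\tD,$$
and we attach the index $\sigma$ or $K$ to these quantities. For $\sigma=\id$ we put $D=\tD=0$ and $h=\ell=\tl=1$. By \eqref{mixed} and \eqref{abel},
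\begin{equation}\label{D}
D_\sigma=\Phi-\sum_iS(z_{i,\sigma(i)}),\qquad\tD_\sigma=\langle a,b-b_\sigma\rangle,\qquad\tD_K=|a_i-a_j|\,|b_{\sigma(i)}-b_{\sigma(j)}|.
\end{equation}
If $M$ denotes the mean with respect to $n\mu$, then
\begin{equation}\label{means}
\ell=M(\lambda),\qquad h=M(e^{-\rho}),\qquad h\tl=M\bigl(e^{-\rho}(\lambda-\dot\rho)\bigr).
\end{equation}

\begin{lemma}\label{basic}
The functions $\ell,\tl$ take values in $[1,2]$, and their derivatives are $O(1)$. Moreover, for $\sigma\in S_N$,
$$e^{-2D_\sigma}\le h_\sigma\le1,\qquad\tD_\sigma\ge e^{-2}\min\bigl(D_\sigma,\sqrt{D_\sigma}\bigr),\qquad|1-h_\sigma|+|\ell_\sigma-\tl_\sigma|\lesssim\min(1,D_\sigma)\lesssim\tD_\sigma.$$
\end{lemma}

\begin{proof}
The case $\sigma=\id$ is trivial. Otherwise, $\tl$ and $\dot{\tl}+\tl^2$ are the means of $\tilde\lambda$ and $\dot{\tilde\lambda}+\tilde\lambda^2$ with respect to $n\tilde\mu$, and likewise for $\ell$. This gives the first statement. By \eqref{rho-int}, $0\le\rho\le2D_\sigma$ and $|\dot\rho|\le2\rho$ on $\Omega_\sigma$. With \eqref{means}, this yields all other claims except for $\tD_\sigma\ge e^{-2}\sqrt{D_\sigma}$ when $D_\sigma(t)\ge1$. In that case choose $t_0\le t$ with $D_\sigma(t_0)=1$. Then $\tD_\sigma(t)\ge e^{-2}e^{t-t_0}$ and $D_\sigma(t)\le e^{2(t-t_0)}$.
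\end{proof}

We shall see that two neighbors are coupled by $\tl_K$ in type $A$, and in type $B$ by
$$g_K:=2\prod\cc(z)+2\prod\sn(z)\in\ ]0,2],$$
where the products run over the four corners of $K$. The next lemma is the algebraic reason why the two systems match.

\begin{lemma}\label{coupling}
If $D_K\le1$, then $g_K=\ell_K+O(D_K^2)$.
\end{lemma}

\begin{proof}
We drop the index $K$. Let $z_1,z_4$ be the values of $z$ at the upper right and the lower left corner, let $z_2,z_3$ be the other two, and $r_l:=r(z_l)$. Put
$$A_\pm:=(r_1\pm1)(r_4\pm1),\quad B_\pm:=(r_2\pm1)(r_3\pm1),\quad P:=r_1r_4,\quad P':=r_2r_3,\quad W:=P+P'+2.$$
As $z_1z_4=z_2z_3$, we have $A_+A_-=B_+B_-=z_1z_2z_3z_4$. From $D=S(z_1)+S(z_4)-S(z_2)-S(z_3)$ we get $\dot D=r_1+r_4-r_2-r_3$. Thus $A_++B_-=W+\dot D$ and $A_-+B_+=W-\dot D$. It follows that
\begin{align*}
4PP'g^2&=A_+B_++A_-B_-+2z_1z_2z_3z_4=(A_++B_-)(A_-+B_+)=W^2-\dot D^2,\\
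\dot D-D&=\ln\frac{A_+}{B_+}=\ln\frac{A_++B_-}{B_++A_-}=\ln\frac{W+\dot D}{W-\dot D}.
\end{align*}
Here $W\ge4$ and $0<\dot D\le2D\le2$. The second identity gives $1-1/\ell=2/W+O(D^2)$, that is, $\ell=W/(P+P')+O(D^2)$. The first one gives
$$g=\frac W{P+P'}\cosh\Bigl(\frac12\ln\frac P{P'}\Bigr)\sqrt{1-\dot D^2/W^2}.$$
As $0\le\ln(P/P')\le2D$ by \eqref{mixed}, the lemma follows.
\end{proof}

To measure errors along the ray, we put $\chi(u):=\sqrt u/(1+u)$ and
$$\omega:=\sum_{i,j}\chi(z_{ij})+\sum_{\sigma\ne\id}\bigl(\chi(D_\sigma)+\chi(\nu D_\sigma)\bigr).$$
Each argument $u$ of $\chi$ in this sum satisfies $1\le\dot u/u\le2$. Since $|u\chi'(u)|\le\chi(u)/2$ and $\int_0^\infty\chi(u)\,du/u=\pi$, we obtain
\begin{equation}\label{omega}
\omega\lesssim1,\qquad|\dot\omega|\le\omega,\qquad\omega(-\infty)=0,\qquad\int_\R\omega\,dt\lesssim1.
\end{equation}
The last bound will make our results uniform in $x$ and $y$. We now come to the main estimate of this section.

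\begin{lemma}\label{key}
For $\sigma\sim\tau$ and $K=K(\sigma,\tau)$ let $\beta_{\sigma\tau}:=(\ell_\sigma/\tl_\sigma)\,\tl_K-h_\tau g_K$. Then
$$|\beta_{\sigma\tau}|\lesssim\frac\omega\nu\,(1+\nu\tD_\sigma)(1+\nu\tD_\tau).$$
\end{lemma}

\begin{proof}
By \eqref{inversion} we may label $\sigma,\tau$ by the signs $+,-$ in such a way that $n_+=n_-+1_K$. If $D_+\ge1$, the right-hand side is at least $\omega\tD_+\gtrsim\chi(D_+)\sqrt{D_+}\ge1/2$, while $|\beta_{\sigma\tau}|\le4$.

Now let $D_+\le1$. Then $\tD_\pm\gtrsim D_\pm$ and $D_+\ge D_-$. As $\chi(u)(1+u)^2\ge u$, the right-hand side is
$$\gtrsim\omega D_++\frac1\nu\chi(\nu D_-)(1+\nu D_-)^2\ge\omega D_++D_-=:\delta.$$
It thus suffices to show $\beta_{\sigma\tau}=O(\delta)$. Notice that $D_+^2\le2\chi(D_+)D_+\le2\delta$.

Let $M$ be either of the means $M_+$ and $M_K$ which belong to $n_+\mu$ and $1_K\mu$. For bounded functions $\varphi$ on $\Omega_+$,
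\begin{equation}\label{two-means}
D_+\,|M(\varphi)-M_K(\varphi)|\le2D_-\sup|\varphi|.
\end{equation}
On $\Omega_+$ we have $0\le\rho\le2D_+$ and $|\dot\rho|\le2\rho$. Hence $M(\rho)=\bar\rho+O(\delta)$ with $\bar\rho:=M_K(\rho)$. We claim that
\begin{equation}\label{claim}
M(\lambda\rho+\dot\rho)=2\bar\rho\,M(\lambda)+O(\delta).
\end{equation}
Let $\zeta$ be the maximum of $z$ on $K$. It is one of the $z_{ij}$, and so $\chi(\zeta)\le\omega$.

If $\zeta\le1$, then $M_K(z^2/r^2)\le\zeta^2\le2\omega$, and thus $D_+M(z^2/r^2)\lesssim\delta$ by \eqref{two-means}. By \eqref{rho-int}, this gives $|\dot\rho-2\rho|\le8D_+M_+(z^2/r^2)\lesssim\delta$ on $\Omega_+$. As $\lambda=2-z^2/r^2$, both sides of \eqref{claim} equal $4\bar\rho+O(\delta)$.

If $\zeta\ge1$, we use that the average of $(X'/X)^{3/4}$ over any interval $[X'',X']\subset\ ]0,\infty[$ is at most $4$. As $r^{-4}\le z^{-3/2}$,
$$M_K(r^{-3})=\frac{\int_Kr^{-4}}{\int_Kr^{-1}}\le\frac{r(\zeta)}{|K|}\int_Kz^{-3/2}\le16\,r(\zeta)\,\zeta^{-3/2}\lesssim\omega.$$
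By \eqref{rho-int} and \eqref{two-means}, $\rho\le2D_+M_+(r^{-3})\lesssim\delta$ on $\Omega_+$, and both sides of \eqref{claim} are $O(\delta)$. This proves \eqref{claim}.

We now expand $e^{-\rho}$ in \eqref{means} and use \eqref{claim} and $D_+^2\lesssim\delta$. For both indices $+$ and $K$ we obtain
$$h=e^{-\bar\rho}+O(\delta),\qquad h\tl=e^{-2\bar\rho}\ell+O(\delta),\qquad\text{and hence}\qquad\tl/\ell=e^{-\bar\rho}+O(\delta),$$
because $h\ge e^{-2}$. By Lemma \ref{basic}, $h_-$ and $\tl_-/\ell_-$ are $1+O(\delta)$, and by Lemma \ref{coupling}, $g_K=\ell_K+O(\delta)$. If $\sigma$ has the label $+$, both terms of $\beta_{\sigma\tau}$ are therefore $\ell_K+O(\delta)$. Otherwise both are $e^{-\bar\rho}\ell_K+O(\delta)$.
\end{proof}

\section{Proof of Theorems \ref{main} and \ref{dunkl} via a maximum principle}

We keep the setting of Section 3. For $C^1$-functions $f=(f_\sigma)_{\sigma\in S_N}$ of $t$ we define
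$$(\LL f)_\sigma:=\dot f_\sigma+(k_1\dot D_\sigma+2\gamma k_2)f_\sigma-k_2\sum_{\tau\sim\sigma}g_{K(\sigma,\tau)}f_\tau.$$
We show that both Dunkl kernels yield approximate solutions of $\LL f=0$, and we then compare these solutions.

We begin with type $A$. Let
$$v_\sigma:=Q^{k_2}e^{-k_1\langle a,b\rangle}E^A_{k_2}(a,k_1b_\sigma),\qquad m:=v_\id,\qquad U_\sigma:=h_\sigma v_\sigma.$$
All these functions tend to $1$ for $t\to-\infty$. Lemmas \ref{typeA} and \ref{basic} and $\nu\ge1$ imply
\begin{equation}\label{v-bounds}
\frac{e^{-3\nu D_\sigma}}{(1+\nu D_\sigma)^\gamma}\,m\lesssim U_\sigma\le v_\sigma\lesssim\frac m{1+\nu\tD_\sigma}.
\end{equation}

\begin{lemma}\label{resA}
We have $|\dot m|\lesssim\theta m$ and $|(\LL U)_\sigma|\lesssim\eps\,\omega\,(1+\nu D_\sigma)\,m$.
\end{lemma}

\begin{proof}
By \eqref{D}, $\dot Q/Q=\sum_{\tau\sim\sigma}\tl_{K(\sigma,\tau)}-2\gamma$ for every $\sigma$. Hence \eqref{system} becomes
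\begin{equation}\label{v-ode}
\dot v_\sigma+(k_1\dot{\tD}_\sigma+2\gamma k_2)v_\sigma=k_2\sum_{\tau\sim\sigma}\tl_{K(\sigma,\tau)}v_\tau.
\end{equation}
With \eqref{v-bounds} this gives $|\dot v_\sigma|\lesssim\theta m$. We differentiate \eqref{v-ode} and use $|\ddot{\tD}_\sigma|\lesssim\tD_\sigma$ and $|\dot{\tl}_K|\lesssim1$ from Lemma \ref{basic}. This gives $|\ddot v_\sigma+k_1\dot{\tD}_\sigma\dot v_\sigma|\lesssim\theta^2m$. Lemma \ref{damping} with $f=\dot v_\sigma/\theta$ and $d=\nu\dot{\tD}_\sigma$ thus shows that
$$|\dot v_\sigma|\lesssim\theta m/(1+\nu\tD_\sigma).$$
Since $\dot h_\sigma=h_\sigma(\tl_\sigma-\ell_\sigma)$ and $h_\sigma\dot D_\sigma=(\ell_\sigma/\tl_\sigma)\dot{\tD}_\sigma$, we obtain from \eqref{v-ode} that
$$(\LL U)_\sigma=h_\sigma(\tl_\sigma-\ell_\sigma)v_\sigma+\bigl(h_\sigma-\ell_\sigma/\tl_\sigma\bigr)(\dot v_\sigma+2\gamma k_2v_\sigma)+k_2\sum_{\tau\sim\sigma}\beta_{\sigma\tau}v_\tau.$$
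By Lemma \ref{basic}, the first two terms are in modulus
$$\lesssim\frac{\theta\tD_\sigma m}{1+\nu\tD_\sigma}\le\eps\sqrt{\nu D_\sigma}\,m=\eps\,\chi(\nu D_\sigma)(1+\nu D_\sigma)\,m.$$
The sum is bounded as claimed by Lemma \ref{key} and \eqref{v-bounds}.
\end{proof}

We next turn to type $B$. We regard $u_\sigma(\xi):=E^B_{(k_1,k_2)}(e^tx,k_1\xi y_\sigma)$ as an element of $L^2(\{\pm1\}^N)$, taken with the uniform probability measure. Let $F_i$ be the operator which changes the sign of $\xi_i$. The reflections for $e_i-e_j$ and $e_i+e_j$ replace $\sigma$ by $\sigma\circ(i\,j)$ and $(\xi_i,\xi_j)$ by $\pm(\xi_j,\xi_i)$. These two sign pairs are just $\pm(\xi_i,\xi_j)$. Hence \eqref{system} reads
\begin{equation}\label{u-ode}
\dot u_\sigma=k_1\sum_i\bigl(z_{i,\sigma(i)}\xi_i+F_i-1\bigr)u_\sigma+k_2\sum_{i<j}\bigl((1+F_iF_j)u_{\sigma\circ(i\,j)}-2u_\sigma\bigr).
\end{equation}
The operator $z\xi_i+F_i$ has the orthonormal eigenfunctions $\cc(z)+\sn(z)\xi_i$ and $\cc(z)\xi_i-\sn(z)$ with the eigenvalues $r(z)$ and $-r(z)$. With $\cc_{ij}:=\cc(z_{ij})$ and $\sn_{ij}:=\sn(z_{ij})$ we therefore use the orthonormal bases
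$$\psi_{\sigma,I}:=\prod_{i\notin I}(\cc_{i,\sigma(i)}+\sn_{i,\sigma(i)}\xi_i)\prod_{i\in I}(\cc_{i,\sigma(i)}\xi_i-\sn_{i,\sigma(i)})\qquad(I\subset\{1,\ldots,N\}).$$
Put $f_{\sigma,I}:=e^{-k_1\Phi}\langle\psi_{\sigma,I},u_\sigma\rangle$ and $d_{\sigma,I}:=\dot D_\sigma+2\sum_{i\in I}r_{i,\sigma(i)}$. Since $\dot\Phi-\dot D_\sigma=\sum_i(r_{i,\sigma(i)}-1)$, Eq.~\eqref{u-ode} turns into
\begin{align}\label{f-ode}
\dot f_{\sigma,I}+(k_1d_{\sigma,I}+2\gamma k_2)f_{\sigma,I}&=\sum_{I'}\langle\dot\psi_{\sigma,I},\psi_{\sigma,I'}\rangle f_{\sigma,I'}\\
&\quad+k_2\sum_{i<j}\sum_{I'}\langle\psi_{\sigma,I},(1+F_iF_j)\psi_{\sigma\circ(i\,j),I'}\rangle f_{\sigma\circ(i\,j),I'}.\notag
\end{align}
All scalar products here are $O(1)$, because the angle $\frac12\arctan z$ has the $t$-derivative $z/(2r^2)$. We write $f_\sigma:=f_{\sigma,\emptyset}$ and $f:=(f_\sigma)_\sigma$. For $t\to-\infty$ we have $f_\sigma\to1$, and $f_{\sigma,I}\to0$ for $I\ne\emptyset$. By \eqref{v-bounds} we can fix $C_0=C_0(N)\ge2$ with $v_\sigma\le C_0m/2$ for all $\sigma$.

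\begin{lemma}\label{resB}
Assume that $|f_{\sigma,I}|\le C_0m$ on $]-\infty,T]$ for all $\sigma$ and $I$. Then on this interval,
$$|f_{\sigma,I}|\lesssim\frac m{\nu\,r_{i,\sigma(i)}}\quad\text{for }i\in I,\qquad\text{and}\qquad|(\LL f)_\sigma|\lesssim\eps\,\omega\,(1+D_\sigma)\,m.$$
\end{lemma}

\begin{proof}
The first bound follows from \eqref{f-ode} and Lemma \ref{damping} with $d=\nu d_{\sigma,I}$. For the second one, take $I=\emptyset$ in \eqref{f-ode}. The first sum is then
$$\sum_i\frac{z_{i,\sigma(i)}}{2r_{i,\sigma(i)}^2}f_{\sigma,\{i\}}=O(\omega m/\nu).$$

In the second sum let $\tau:=\sigma\circ(i\,j)$, $p:=\sigma(i)$, and $q:=\sigma(j)$. The bases for $\sigma$ and $\tau$ have the same factors outside $\{i,j\}$, so only the sets $I'\subset\{i,j\}$ contribute. The operator $1+F_iF_j$ doubles $1$ and $\xi_i\xi_j$, and it annihilates $\xi_i$ and $\xi_j$. For $I'=\emptyset$ the scalar product is thus $g_{K(\sigma,\tau)}$, and this term is part of $\LL f$. For $I'\ne\emptyset$ we may assume $i\in I'$, if we no longer require $i<j$. The scalar product then has modulus at most $2(\sn_{iq}+\sn_{ip}\sn_{jq})$, and $|f_{\tau,I'}|\lesssim m/(\nu r_{iq})$. It remains to check that
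\begin{equation}\label{fast}
(\sn_{iq}+\sn_{ip}\sn_{jq})/r_{iq}\lesssim\omega\,(1+D_\sigma).
\end{equation}

We use $\sn(z)\le\min(1,z)$. If $y_p\le2y_q$ or $x_j\le2x_i$, then $\min(z_{ip},z_{jq})\le2z_{iq}$, and the left-hand side of \eqref{fast} is at most $3\min(1,z_{iq})/r_{iq}\le6\chi(z_{iq})$. Otherwise $\{i,j\}$ is an inversion of $\sigma$, and with $\zeta:=z_{jp}$ we get from \eqref{inversion} that
$$D_\sigma\ge D_{K(\sigma,\tau)}\ge\frac9{16}\cdot\frac{\zeta^2}{4r(\zeta)}.$$
The left-hand side of \eqref{fast} is then at most $2\min(1,\zeta)\lesssim\chi(\zeta)(1+D_\sigma)$.
\end{proof}

\begin{lemma}\label{compare}
Under the assumption of Lemma \ref{resB}, and if $\eps$ is small in terms of $N$, then $|f_\sigma-U_\sigma|\lesssim\eps m$ on $]-\infty,T]$.
\end{lemma}

\begin{proof}
The operator $\LL$ satisfies the following maximum principle: if $\LL w\ge0$ on $]-\infty,T]$ and $w(-\infty)=0$, then $w\ge0$. In fact, $g_K\le2$ implies $\LL(w+c)\ge0$ for every constant $c>0$, and $w+c\ge0$ near $-\infty$. As $g_K\ge0$, the propagators of $\LL$ have nonnegative entries. Hence $w+c\ge0$ on $]-\infty,T]$.

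By Lemmas \ref{resA} and \ref{resB}, and by \eqref{omega}, $\dot D_\sigma\ge D_\sigma$, and $g_K\le 2$, there are constants $C_1,C_2$ depending only on $N$ with
$$|(\LL U)_\sigma|+|(\LL f)_\sigma|\le C_1\eps\,\omega\,(1+\nu D_\sigma)\,m,\qquad(\LL(\omega m\mathbf 1))_\sigma\ge\theta(\nu D_\sigma-C_2)\,\omega m,$$
where $\mathbf 1$ is the constant vector. By the lower bound in \eqref{v-bounds}, we can choose $C_3=C_3(N)>0$ such that
\begin{equation}\label{C3}
4C_1(\nu D_\sigma-C_2)+C_3U_\sigma/m\ge2C_1(1+\nu D_\sigma)
\end{equation}
whenever $\nu D_\sigma\le2C_2+1$. For larger $\nu D_\sigma$, \eqref{C3} holds anyway. Now put
$$V_\sigma:=\frac{4C_1}\nu\,\omega m+\phi\,U_\sigma,\qquad\phi(t):=C_3\eps\int_{-\infty}^t\omega.$$
By \eqref{omega}, $\phi\lesssim\eps$, and so $\phi\le1$ for small $\eps$. As $\LL(\phi U)=\dot\phi U+\phi\LL U$, Eq.~\eqref{C3} gives
$$(\LL V)_\sigma\ge C_1\eps\,\omega\,(1+\nu D_\sigma)\,m\ge|(\LL(f-U))_\sigma|.$$
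The maximum principle for $V\pm(f-U)$ yields $|f_\sigma-U_\sigma|\le V_\sigma\lesssim\eps m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dunkl}]
By continuity we may assume that $x,y$ lie in the interior of $C_N^B$. The strict inequalities $|f_{\sigma,I}|<C_0m$ hold near $-\infty$. Suppose that one of them fails for the first time at $T$. Lemmas \ref{resB} and \ref{compare} then give $|f_{\sigma,I}(T)|\le(C_0/2+O(\eps))\,m(T)$ for all $\sigma$ and $I$, which is a contradiction for small $\eps_N$. Hence both lemmas apply on $\R$. Moreover, by Lemma \ref{basic} and \eqref{v-bounds},
\begin{equation}\label{small}
v_\sigma-U_\sigma\lesssim\min(1,D_\sigma)\,v_\sigma\lesssim m/\nu\le\eps m.
\end{equation}
It follows that
$$e^{-k_1\Phi}u_\sigma=\sum_If_{\sigma,I}\psi_{\sigma,I}=v_\sigma\psi_{\sigma,\emptyset}+O(\eps m).$$
For $t=0$ this is the assertion, because $E^A_{k_2}(a,k_1b)\le N!\,J^A_{k_2}(a,k_1b)$.
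\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\pi_\sigma:=E^A_{k_2}(a,k_1b_\sigma)/(N!\,J^A_{k_2}(a,k_1b))$, so that $\sum_\sigma\pi_\sigma=1$, and $c_\sigma:=\prod_i\cc(x_iy_{\sigma(i)})\in[2^{-N/2},1]$. For interior $x,y$, Eqs.~\eqref{mixed} and \eqref{abel} give $|\ln(c_\sigma/c_\id)|\le D_\sigma$. By \eqref{small} and continuity, we thus have for all $x,y\in C_N^B$
\begin{equation}\label{amplitude}
\pi_\sigma|c_\sigma-c_\id|\lesssim\eps.
\end{equation}
Averaging Theorem \ref{dunkl} over $\xi$ and $\sigma$ gives
$$J^B_{(k_1,k_2)}(x,k_1y)=G(x,y)\,J^A_{k_2}(a,k_1b)\Bigl(\sum_\sigma\pi_\sigma c_\sigma+O(\eps)\Bigr).$$
With \eqref{amplitude}, this is \eqref{main1}.

On invariant functions the Dunkl operators are the partial derivatives. Hence $\partial_{x_j}J^B_{(k_1,k_2)}(x,k_1y)$ is the mean of $k_1\xi_jy_{\sigma(j)}E^B_{(k_1,k_2)}(x,k_1\xi y_\sigma)$. As $\sn(z)/\cc(z)=z/(1+r(z))$, Theorem \ref{dunkl}, \eqref{amplitude}, and \eqref{main1} imply for small $\eps_N$ that
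\begin{equation}\label{gradient}
\frac{\partial_{x_j}J^B_{(k_1,k_2)}(x,k_1y)}{k_1\,J^B_{(k_1,k_2)}(x,k_1y)}=\sum_\sigma\pi_\sigma\frac{x_jy_{\sigma(j)}^2}{1+r(x_jy_{\sigma(j)})}+O(\eps y_1).
\end{equation}
As a function of $y_{\sigma(j)}^2$, the fraction on the right is Lipschitz with constant $x_j/2$. Furthermore, $n_\sigma\ge1$ on $K_{pp}$ for $\min(j,\sigma(j))\le p<\max(j,\sigma(j))$. Summing over these $p$, we get from \eqref{D}, \eqref{ab}, and continuity that
\begin{equation}\label{gap}
\langle a,b-b_\sigma\rangle\ge\sum_p(a_p-a_{p+1})(b_p-b_{p+1})\ge\sum_p\frac{(x_p^2-x_{p+1}^2)(y_p^2-y_{p+1}^2)}{4r_{pp}}.
\end{equation}
If $y_{\sigma(j)}\ne y_j$, this is at least $\Delta(x,y)\,|y_{\sigma(j)}^2-y_j^2|/(4r_{11})$. Lemma \ref{typeA} now gives $\pi_\sigma|y_{\sigma(j)}^2-y_j^2|\lesssim r_{11}/(\nu\Delta(x,y))$, and \eqref{main2} follows from \eqref{gradient}.
\end{proof}

Eq.~\eqref{main1}, the bound $Q\le1$, and the last statement of Lemma \ref{typeA} show that for fixed $k_2$ and large $k_1$,
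\begin{equation}\label{crude}
-C\ln k_1\le\ln J^B_{(k_1,k_2)}(x,k_1y)-k_1\Phi(x,y)\le1\qquad(x,y\in C_N^B),
\end{equation}
where $C$ depends on $N$, $k_2$, and a bound for $\|x\|$ and $\|y\|$.

\begin{proof}[Proof of Corollary \ref{interior}]
Let $N\ge2$, and let $e_\sigma(t)$ be the functions of Lemma \ref{typeA} for the pair $(e^ta,k_1b)$, where $a=a(x,y)$ and $b=b(x,y)$ are now fixed. By \eqref{gap}, $\langle a,b-b_\sigma\rangle\ge d/4$ for $\sigma\ne\id$, and so $e_\sigma/e_\id\lesssim e^{-t}/(\nu d)$. Hence, by \eqref{Aray},
$$0\le\frac{d}{dt}\ln\bigl(e^{\gamma k_2t}e_\id\bigr)=k_2\sum_{\tau\sim\id}\frac{e_\tau}{e_\id}\lesssim e^{-t}\,\frac{\eps}{d}.$$
By Theorem 2 and Eq.~(1.6) of \cite{RdJ}, $e^{\gamma k_2t}e_\id(t)\prod_{i<j}(k_1(a_i-a_j)(b_i-b_j))^{k_2}$ tends for $t\to\infty$ to Mehta's integral (see \cite{FW})
$$(2\pi)^{-N/2}\int_{\R^N}e^{-\|u\|^2/2}\prod_{i<j}|u_i-u_j|^{2k_2}\,du=\prod_{i=1}^N\frac{\Gamma(1+ik_2)}{\Gamma(1+k_2)}.$$
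This determines $e_\id(0)$, and thus also $\sum_\sigma e_\sigma(0)=N!\,e^{-k_1\langle a,b\rangle}J^A_{k_2}(a,k_1b)$, up to a factor $e^{O(\eps/d)}$. Inserting the result into \eqref{main1} proves the corollary.
\end{proof}

\section{Application to the fluctuations of Bessel processes}

In this section we apply the Laplace method to the densities \eqref{density}. The rate in \eqref{main2} controls the subexponential factors near $y^*$, also when $y^*$ lies on a wall.

\begin{proof}[Proof of Theorem \ref{clt}]
By \eqref{density}, the density of $X^{B,k_1w}_{t/k_1,k,x}$ is proportional to
\begin{equation}\label{density2}
\exp\Bigl(-k_1\sum_i\bigl(H_i(y_i)-H_i(y_i^*)\bigr)+\Theta(y)-\Theta(y^*)\Bigr)\prod_{i<j}(y_i^2-y_j^2)^{2k_2}\,1_{C_N^B}(y),
\end{equation}
where
\begin{align*}
H_i(s)&:=s^2/(2t)-2\ln s-S(x_is/t)-S(w_is),\\
\Theta(y)&:=\ln J^B_k(y,k_1x/t)-k_1\Phi(y,x/t)+\ln J^B_k(y,k_1w)-k_1\Phi(y,w).
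\end{align*}
The minimizer of $H_i$ was found in \cite[Lemma 5.2]{RiV}. We repeat the computation, since we need the second derivative. We have
$$H_i'(s)=\frac st-\frac{r(x_is/t)+r(w_is)}s,\qquad H_i''(s)=\frac1t+\frac1{s^2}\Bigl(\frac1{r(x_is/t)}+\frac1{r(w_is)}\Bigr)\ge\frac1t.$$
Squaring shows that $r(x_iy_i^*/t)=A_i$ and $r(w_iy_i^*)=B_i$. Hence $H_i'(y_i^*)=0$ and $H_i''(y_i^*)=\varsigma_i^{-2}$.

If $x_p>x_{p+1}$ or $w_p>w_{p+1}$, then $y_p^*>y_{p+1}^*$. Thus $\Delta(y,x/t)$ and $\Delta(y,w)$ are bounded away from $0$ on the intersection $\mathcal U$ of $C_N^B$ with a small ball around $y^*$. By \eqref{main2}, $\Theta$ is Lipschitz on the convex set $\mathcal U$, uniformly for large $k_1$. Outside $\mathcal U$, \eqref{crude} gives for large $k_1$
$$\Theta(y)-\Theta(y^*)\le C\ln k_1\le k_1\|y-y^*\|^2/(4t).$$
Here and below, $C$ may depend on $N,k_2,t,x,w$.

Let $n$ be the number of pairs $i<j$ with $y_i^*=y_j^*$. We substitute $y=y^*+u/\sqrt{k_1}$ in \eqref{density2} and multiply by $k_1^{nk_2}$. As $y_N^*>0$, the resulting functions of $u$ converge almost everywhere to a positive multiple of \eqref{limit-density}. By $H_i''\ge1/t$ and the bounds on $\Theta$, they are dominated by $C(1+\|u\|)^{4\gamma k_2}e^{-\|u\|^2/(4t)}$. They therefore converge in $L^1(\R^N)$, and so do their normalizations.
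\end{proof}

\section{Freezing limits for Dunkl kernels in higher rank}

We finally determine the exponential growth rate of the Dunkl kernel on all of $\R^N\times\R^N$. For $x\in\R^N$ let $x^+\in C_N^B$ be the decreasing rearrangement of $(|x_1|,\ldots,|x_N|)$.

\begin{corollary}
Fix $k_2>0$. For $k_1\to\infty$ and $x,y\in\R^N$,
$$\ln E^B_{(k_1,k_2)}(x,k_1y)=k_1\Phi(x^+,y^+)+O(\ln k_1),$$
where the constant depends on $N$, $k_2$, and a bound for $\|x\|$ and $\|y\|$. If $|x_1|,\ldots,|x_N|$ are distinct and $|x_j|=x^+_p$, then
$$\lim_{k_1\to\infty}\frac{\partial_{x_j}E^B_{(k_1,k_2)}(x,k_1y)}{k_1\,E^B_{(k_1,k_2)}(x,k_1y)}=\frac{x_j\,(y_p^+)^2}{1+r(x_jy_p^+)}.$$
\end{corollary}

\begin{proof}
Eq.~\eqref{system} along a ray, \eqref{positive}, and continuity give for all $x,y\in\R^N$
$$\sum_{\alpha\in R_+}k(\alpha)E_k(x,s_\alpha y)\le\Bigl(2\|x\|\|y\|+\sum_{\alpha\in R_+}k(\alpha)\Bigr)E_k(x,y).$$
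As $k_2>0$, the positive numbers $E^B_{(k_1,k_2)}(x,k_1gy)$ with $g\in W$ therefore agree up to factors which are polynomially bounded in $k_1$. Their mean is $J^B_{(k_1,k_2)}(x^+,k_1y^+)$, and so the first statement follows from \eqref{crude}.

By \eqref{positive}, the functions $x\mapsto k_1^{-1}\ln E^B_{(k_1,k_2)}(x,k_1y)$ are convex. Their partial derivatives lie between left and right difference quotients, and hence converge wherever the limit $\Phi(x^+,y^+)$ is differentiable. As $S$ is even and smooth, this is the case if the $|x_i|$ are distinct, and the derivative is the stated one.
\end{proof}

\end{document}
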